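# A Fan-out Threshold for Learning Discrete-time LQG Mean Field Social Control with an Unstable Mean Field Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how population size, data and communication limit infinite-horizon linear-quadratic-Gaussian (LQG) mean field (MF) social control with coupled dynamics. The noise is nondegenerate, and the two algebraic Riccati equations (AREs) have stabilizing solutions with positive definite control curvature. Let $\gamma$ be the discount factor and $\rho$ the growth rate of the MF error under the usual decentralized law. We treat the case $\gamma\rho^2>1$, in which that law fails. At each step an agent may send unlimited messages to $q-1$ others, chosen independently of the states. For $\gamma<1$, $N$ agents and probing energy $M$, an algorithm using data from two agents and the MF state attains, with high probability, the loss per agent

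$$\min(N,M)^{-\alpha+o(1)},\qquad \alpha=1-\frac{\log(\gamma\rho^2)}{\log\max(q,\rho^2)}.$$

For a nonzero initial mean and a generic data-collection gain, this exponent is minimax optimal among all nonlinear and adaptive strategies. Communication thus improves the exponent exactly when $q>\rho^2$. For the long-run average cost with a known model, the optimal loss has order $1/\log N$ below this threshold and is polynomially small above it. At the threshold it has order $(\log N)^{-3}$ if the dominant eigenvalues are semisimple.

## I. Introduction

Mean field social control concerns a large population whose members minimize the sum of their costs. The standard design replaces the population average by a trajectory computed in advance, so that each agent needs only its own state [2]. On a finite horizon this costs $O(1/N)$ per agent [3], while sharing the average gives the exact optimum [4].

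Learning methods remove the need for a model. Xu, Wang and Shen [5] treated continuous-time social optima, and Guo, Wang and Wang [6] treated finite populations with uncoupled dynamics. Gagrani et al. [7] bounded the regret of a central learner. Bayraktar and Kara [8] studied coordinated and independent learners, and [9] studied learners on a network. Our starting point is the work of Zhang, Wang and Chen [1]. They allow the average to enter the dynamics, and they learn both Riccati gains from the MF state and the difference of two agents.

Correct gains do not yet give a good decentralized law. The error between the true and the precomputed average evolves with a third matrix, which neither ARE stabilizes. Wang and Zhang [10] assume that this matrix is stable, and show that the standard law needs the assumption. In [1] it is absent, and the final step of the algorithm feeds back the true average. It remains to find what can be achieved when this matrix is unstable and the average is not available.

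Related effects are known in other models. Motte and Pham [11] obtained an upper bound whose exponent is a ratio of discount and expansion rates. Yardim, Goldman and He [12] showed that a finite game can leave its MF limit exponentially fast. Conditions comparing instability with network connectivity occur for linear consensus protocols [13]. Those results do not give the optimal loss of a team. Agents can signal through the plant, so a lower bound must cover nonlinear strategies.

The main contributions are as follows.

- For a known model with $\gamma\rho^2>1$, we find the order of the optimal loss for every fan-out $q\ne\rho^2$. Below $\rho^2$, unlimited messages gain at most a constant factor over silence. We also find the critical average-cost order when the dominant eigenvalues are semisimple (Theorem 2).
- For unknown dynamics and $\gamma<1$, we give a learning algorithm and, under a generic excitation condition, a minimax lower bound. They match up to constants if $q\neq\rho^2$, and up to logarithms otherwise (Theorem 3). For $q\le\rho^2$, the exponent of the data requirement is proportional to the effective horizon $1/\log(1/\gamma)$.

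Section II formulates the problem. Sections III and IV treat known and unknown dynamics. Section V gives an example, and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\mathrm{sp}(\cdot)$ for the spectral radius, and $\|x\|_Q^2=x^TQx$. For an array $x_k=(x_{ik})_{i\le N}$, put

$$x_k^{(N)}=\frac1N\sum_i x_{ik},\qquad \tilde x_{ik}=x_{ik}-x_k^{(N)},\qquad |x_k|_N^2=\frac1N\sum_i|x_{ik}|^2 .$$

Let $\mathbb A_\gamma[a_k]$ equal $\sum_k\gamma^k\mathbb Ea_k$ if $\gamma<1$, and $\limsup_T T^{-1}\sum_{k<T}\mathbb Ea_k$ if $\gamma=1$. Put $\|x\|_\gamma^2=\mathbb A_\gamma[|x_k|_N^2]$, with $|\cdot|$ in place of $|\cdot|_N$ for a vector sequence. Positive constants $c,C$ may depend on the fixed problem data, including $\gamma$ and $q$. They do not depend on $N$, $M$ or the strategy. The symbol $\asymp$ means equality up to such constants.

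## II. Problem Description

There are $N\ge2$ agents with states in $\mathbb R^n$ and controls in $\mathbb R^m$:

$$x_{i(k+1)}=Ax_{ik}+Gx_k^{(N)}+Bu_{ik}+w_{ik}. \tag{1}$$

The model is $\theta=(A,B,G)$, normed by $\|A\|+\|B\|+\|G\|$. For $0<\gamma\le1$ and known weights, the social cost is

$$J_{soc}(u)=\mathbb A_\gamma\Big[\sum_{i}\big(\|x_{ik}-\Gamma x_k^{(N)}\|_Q^2+\|u_{ik}\|_R^2\big)\Big].$$

A causal control is *admissible* if $\|x\|_\gamma+\|u\|_\gamma<\infty$ and, when $\gamma=1$, $\mathbb E|x_k|_N^2=o(k)$. Its *loss* is

$$\Delta_\theta(u)=\frac1N\big(J_{soc}(u)-\inf J_{soc}\big),$$

where the infimum is over admissible controls with full information. An inadmissible control has infinite loss.

**Definition 1.** A *strategy with fan-out* $q\in\{1,2,\dots\}$ uses a common random seed $\omega$, independent of the initial states and noises. The seed determines a directed graph at each time $k$. Every agent has at most $q$ outgoing links, one of them to itself. Agent $i$ has the memory

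$$\mathcal I_{ik}=\big(\omega,\ (j,\mathcal I_{j(k-1)},x_{jk})_{j\to i\text{ at time }k}\big),\qquad \mathcal I_{j(-1)}=\varnothing,$$

and $u_{ik}$ is an arbitrary Borel function of $\mathcal I_{ik}$.

Thus $q=1$ is decentralized control based on the agent's own state history, and $q=2$ includes pairwise gossip. Message size and in-degree are unrestricted. Agents may use different rules and may continue to learn during operation.

**Problem 1.** Find the smallest loss attainable with fan-out $q$, both when $\theta$ is known and when it must be learned from experiments.

**Assumption 1.** The variables $x_{i0}\sim\mathcal N(\bar x_0,\Sigma_0)$ and $w_{ik}\sim\mathcal N(0,I)$ are independent. The mean $\bar x_0$ is known, and $\Sigma_0>0$.

Any positive definite noise covariance reduces to $I$ by a change of coordinates. Consider the AREs

$$\begin{aligned}
P&=Q+\gamma A^TPA-K^TSK,\\
\Pi&=(I-\Gamma)^TQ(I-\Gamma)+\gamma(A+G)^T\Pi(A+G)-(K+\bar K)^T\bar S(K+\bar K),
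\end{aligned}\tag{2}$$

where

$$\begin{aligned}
S&=R+\gamma B^TPB,& K&=\gamma S^{-1}B^TPA,\\
\bar S&=R+\gamma B^T\Pi B,& K+\bar K&=\gamma\bar S^{-1}B^T\Pi(A+G).
\end{aligned}$$

Define

$$F=A+G-BK,\qquad \bar F=F-B\bar K,\qquad \rho=\mathrm{sp}(F).$$

**Assumption 2.** Equations (2) have symmetric solutions such that $S,\bar S>0$ and both $\sqrt\gamma(A-BK)$ and $\sqrt\gamma\bar F$ are Schur.

This holds under the stabilizability and detectability conditions of [1], and it permits indefinite weights. The linearization of each ARE at its stabilizing solution is an invertible Lyapunov operator. By the implicit function theorem, Assumption 2 persists near $\theta$, and the gains are locally Lipschitz in the model.

Put $\bar x_k=\bar F^k\bar x_0$, and define

$$e_k=x_k^{(N)}-\bar x_k,\qquad v_{ik}=u_{ik}+Kx_{ik}+\bar K\bar x_k,$$

$$y_{ik}=x_{i(k+1)}-Ax_{ik}-Bu_{ik}-G\bar x_k .$$

Equation (1) gives

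$$e_{k+1}=Fe_k+Bv_k^{(N)}+w_k^{(N)},\qquad y_{ik}=Ge_k+w_{ik}. \tag{3}$$

**Lemma 1.** Under Assumptions 1 and 2, every admissible control satisfies

$$\Delta_\theta(u)=\mathbb A_\gamma\Big[\frac1N\sum_i\|\tilde u_{ik}+K\tilde x_{ik}\|_S^2+\|u_k^{(N)}+(K+\bar K)x_k^{(N)}\|_{\bar S}^2\Big]. \tag{4}$$

Moreover, with constants locally uniform in the model,

$$\|v\|_\gamma^2+\|e\|_\gamma^2\le C(\Delta_\theta+1/N),\qquad \|x\|_\gamma^2+\|u\|_\gamma^2\le C(1+\Delta_\theta). \tag{5}$$

*Proof.* See Appendix A.

The standard decentralized law is $v=0$. By (3) and (4), its loss is $O(1/N)$ when $\gamma\rho^2<1$. We study the unstable case.

**Assumption 3.** $\gamma\rho^2>1$.

**Remark 1.** For $v=0$ we have $\mathbb E|e_k|^2\ge\|F^{k-1}\|^2/N$, so this law is inadmissible under Assumption 3. Lemma 1 of [1] therefore needs an additional stability hypothesis. Section V gives a counterexample.

Let $p$ be the largest size of a Jordan block of $F$ whose eigenvalue has modulus $\rho$. Put $f_k=(k+1)^{p-1}\rho^k$, so that $\|F^k\|\asymp f_k$. Our rates are expressed through

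$$\ell(L)=\min\{k:\max(f_k^2,q^k)\ge L\},\qquad \phi(L)=\gamma^{\ell(L)}f_{\ell(L)}^2/L .$$

By time $\ell(L)$, either an error of size $L^{-1/2}$ has grown to order one, or there has been time to average over $L$ agents. With $\alpha$ as in the abstract,

$$\phi(L)\asymp\begin{cases}L^{-\alpha}(\log L)^{2(p-1)\alpha},&q\le\rho^2,\\ L^{-\alpha}(\log L)^{2(p-1)},&q>\rho^2.\end{cases}$$

Assumption 3 gives $\alpha<1$. For $q\le\rho^2$, the function $\phi$ does not depend on $q$.

## III. Model-based Control with Limited Fan-out

### A. Two control laws

Let $\hat\theta$ be a design model, and mark the matrices computed from it with hats. Both laws have an integer parameter $\tau$ and take the form

$$u_{ik}=-\hat Kx_{ik}-\hat{\bar K}z_{ik},\qquad z_{i0}=\bar x_0, \tag{6}$$

where $z_{ik}$ is a local estimate of the MF state.

*Law I: periodic correction without messages.* Let $\chi(\lambda)=\sum_{j=0}^n\chi_j\lambda^j$ be the characteristic polynomial of $\hat A-\hat B\hat K$. Choose $\beta\in[\mathrm{sp}(\hat A-\hat B\hat K),\gamma^{-1/2}]$ as far as possible from the set formed by the two endpoints and the moduli of the eigenvalues of $\hat F$. Let $\Psi$ be the spectral projector of $\hat F$ for $|\lambda|>\beta$. Put $H=\hat F^{n+1}\chi(\hat F)^{-1}\Psi$, with the inverse taken on the range of $\Psi$. Set

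$$z_{ik}=\hat{\bar F}z_{i(k-1)}+\iota_{ik},$$

where $\iota_{ik}=0$ unless $k\in\{\tau,2\tau,\dots\}$, in which case

$$\iota_{ik}=H\sum_{j=0}^n\chi_j\big(x_{i(k-n-1+j)}-z_{i(k-n-1+j)}\big).$$

Each correction is noisy, but their average cancels the unstable part of the MF error. Periodic feedback is a classical way to stabilize several plants at once [14]. A one-time reset of MF estimates appears in [15].

*Law II: gossip followed by prediction.* We use a form of randomized averaging [16]. Let $W_k$ be the average of the identity and $q-1$ uniformly random permutation matrices, all drawn independently. It acts on the agent index, preserves averages and has fan-out $q$. A random permutation of a centered array has mean zero. Hence, for every array $x$ independent of $W_k$,

$$\mathbb E|W_k\tilde x|_N^2=q^{-1}\mathbb E|\tilde x|_N^2. \tag{7}$$

Put $z_k^0=x_k$. For $1\le j\le\tau$, put $z_{i0}^j=\bar x_0$ and

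$$z_k^j=W_k\big(\hat Fz_{k-1}^{j-1}-\hat B\hat{\bar K}z_{k-1}^\tau\big). \tag{8}$$

Use $z_k=z_k^\tau$ in (6). Thus $z_k^j$ predicts the present average from states that are $j$ steps old and have been averaged $j$ times.

**Theorem 1.** Let $\theta$ satisfy Assumptions 1–3. There are $c,C,\tau_0$ with the following property. Suppose that the true model and $\hat\theta$ lie within distance $\epsilon$ of $\theta$, that $\tau\ge\tau_0$, and that $\gamma^\tau f_\tau^2\epsilon^2\le c$. Then:

a) Law I has loss at most
$$C\big[\pi_\tau+\gamma^\tau f_\tau^2(\epsilon^2+1/N)\big],$$
where $\pi_\tau=\gamma^\tau$ if $\gamma<1$ and $\pi_\tau=1/\tau$ if $\gamma=1$.

b) If also $\gamma^\tau f_\tau^2q^{-\tau}\le c$, Law II has loss at most
$$C\gamma^\tau f_\tau^2\big(q^{-\tau}+\epsilon^2+1/N\big).$$

*Proof.* See Appendix A.

### B. The optimal loss

The next inequality is the basis of all our lower bounds. It shows that small individual controls can produce only a small feedback gain on the average, even if the individual rules are discontinuous.

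**Lemma 2.** For $l=1,2$, let $(y_{jr}^l)_{j\le N,\,0\le r<t}$ be arrays with $y_{jr}^l=h_{jr}^l+w_{jr}^l$. Here all $w_{jr}^l$ are independent $\mathcal N(0,I)$ vectors, and $h_{jr}^l$ is a Borel function of the entries of array $l$ before time $r$. Let $\mathcal C_1,\dots,\mathcal C_N$ be index sets such that each $(j,r)$ lies in at most $q^{t-r}$ of them. Let $v_i^l\in\mathbb R^m$ be a Borel function of $(y^l_{jr})_{(j,r)\in\mathcal C_i}$, the same function for both $l$. For deterministic vectors $\mu_r$, put

$$U=\frac1N\sum_{l,j,r}q^{t-r}|h_{jr}^l-\mu_r|^2 .$$

Then, for $g>0$ and $\Lambda\ge1$,

$$\mathbb P\Big(\max_l|v^l|_N\le g,\ \ |v^{1,(N)}-v^{2,(N)}|>6\sqrt m\,g\sqrt{U+\Lambda q^t/N}\Big)\le4me^{-\Lambda}.$$

*Proof.* See Appendix B.

Let $\Delta_q^*(N)$ be the infimum of $\Delta_\theta$ over all strategies with fan-out $q$.

**Theorem 2.** Under Assumptions 1–3, the following hold for large $N$.

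a) If $\gamma<1$ and $q\ne\rho^2$, then $\Delta_q^*(N)\asymp\phi(N)$. If $\gamma<1$ and $q=\rho^2$, then
$$c\,\phi(N)(\log N)^{-2p-1}\le\Delta_q^*(N)\le C\phi(N).$$

b) If $\gamma=1$, then
$$\Delta_q^*(N)\asymp\begin{cases}(\log N)^{-1},&q<\rho^2,\\ (\log N)^{-3},&q=\rho^2,\ p=1,\\ N^{-1+2\log\rho/\log q}(\log N)^{2(p-1)},&q>\rho^2.\end{cases}$$
For $q=\rho^2$ and any $p$, we have $\Delta_q^*(N)\ge c(\log N)^{-2p-1}$. Hence the average loss can be polynomially small if and only if $q>\rho^2$.

*Proof.* See Appendix C.

## IV. Data-driven Control with Limited Fan-out

In this section $\gamma<1$. Fix a data-collection gain $K_0$. An *experiment with budget $M$* consists of finitely many runs of finite length under the controls

$$u_{ik}=-K_0x_{ik}+\psi_{ik}.$$

The probing signals $\psi_{ik}$ may be random and adaptive, and their total expected energy $\mathbb E\sum|\psi_{ik}|^2$ is at most $M$. All states may be recorded. A *learning rule* chooses an experiment and maps its data to a strategy with fan-out $q$. The strategy is evaluated on a new run.

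### A. Estimation from two agents and the MF state

Our algorithm uses $M$ independent runs of one step, so $K_0$ need not be stabilizing. In each run take $\psi_{10}=-\psi_{20}\sim\mathcal N(0,I/(2m))$, and probe no other agent. The expected energy is $M$. The difference transformation of [1] gives

$$\begin{aligned}
x_{11}-x_{21}&=(A-BK_0)(x_{10}-x_{20})+2B\psi_{10}+w_{10}-w_{20},\\
x_1^{(N)}&=(A+G-BK_0)x_0^{(N)}+w_0^{(N)}.
\end{aligned}\tag{9}$$

Fit both equations by least squares, with an intercept in the second, and solve for $\hat\theta$. After centering the second equation and multiplying it by $\sqrt N$, both are Gaussian regressions with nondegenerate designs whose laws do not depend on $N$. The standard least-squares bound therefore applies: for each $\delta\in(0,1)$ and all large $M$,

$$\mathbb P_\vartheta\big(\|\hat\theta-\vartheta\|\le C_\delta M^{-1/2}\big)\ge1-\delta, \tag{10}$$

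uniformly in $N$ and in the true model $\vartheta$.

### B. The algorithm and its minimax optimality

**Algorithm 1.**

1. Collect the data (9) and compute $\hat\theta$.
2. Find the stabilizing solutions of (2) for $\hat\theta$.
3. Put $L=\min(N,M)$ and $\tau=\min\{k:\max(\|\hat F^k\|^2,q^k)\ge L\}$.
4. Apply Law I if $\|\hat F^\tau\|^2\ge L$, and Law II otherwise.

If a step is undefined, the algorithm returns $u=0$. The lower bound in $M$ needs one more condition.

**Assumption 4.** For some eigenvalue $\lambda$ of $F$ with modulus $\rho$ and a Jordan block of size $p$,

$$(K_0-K-\bar K)(\lambda I-\bar F)^{-1}\bar x_0\ne0 .$$

If $\bar x_0\ne0$, this holds for every $K_0$ outside a proper affine subspace. Let $\mathcal B_M$ be the closed ball of radius $(1+\|K_0\|)M^{-1/2}$ around $\theta$.

**Theorem 3.** Let $\gamma<1$, let Assumptions 1–3 hold, and put $L=\min(N,M)$.

a) For each $\delta\in(0,1)$ and all large $L$, Algorithm 1 satisfies
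$$\inf_{\vartheta\in\mathcal B_M}\mathbb P_\vartheta\big(\Delta_\vartheta\le C_\delta\,\phi(L)\big)\ge1-\delta .$$

b) Suppose also that Assumption 4 holds and $q\ne\rho^2$. For all large $L$, every learning rule, even one that knows $\mathcal B_M$, satisfies
$$\sup_{\vartheta\in\mathcal B_M}\mathbb P_\vartheta\big(\Delta_\vartheta\ge c\,\phi(L)\big)\ge\tfrac14 .$$
For $q=\rho^2$, the same holds with $\phi(L)(\log L)^{-2p-1}$ in place of $\phi(L)$.

*Proof.* See Appendix C.

**Remark 2.** Under Assumptions 1–4, a loss $\varepsilon$ requires both $N$ and $M$ to reach $\varepsilon^{-1/\alpha+o(1)}$, and this suffices. The exponent satisfies

$$\frac1\alpha=\frac{\log\rho^2}{\log(1/\gamma)}\quad(q\le\rho^2),\qquad \frac1\alpha\le\frac{\log q}{\log(q/\rho^2)}\quad(q>\rho^2).$$

By (4), the same estimates give loss $O(1/M)$ in probability when the true average is fed back. The extra data requirement is therefore caused by the information constraint.

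## V. Example

Take scalar agents with $A=0$, $B=Q=R=1$, $\Gamma=0$, $G=3/2$, $\bar x_0=1$ and $K_0=0$. Then $P=1$, $K=0$, $\bar K>0$ and $\rho^2=9/4$. For $4/9<\gamma<1$, Assumptions 1–4 hold, as do Assumptions 1–3 of [1]. Yet the standard decentralized law has

$$J_{soc}\ge\sum_{k\ge1}\gamma^k(9/4)^{k-1}=\infty\qquad\text{for every }N.$$

Table I evaluates the exponent in Remark 2. Sending messages to one other agent per step leaves it unchanged, while sending them to two keeps it below four for every discount factor.

**Table I.** The exponent $1/\alpha$ of the required data and population size.

| $\gamma$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|
| 0.9 | 7.7 | 7.7 | 2.8 | 2.0 |
| 0.99 | 80.7 | 80.7 | 3.7 | 2.4 |
| 0.999 | 810.5 | 810.5 | 3.8 | 2.4 |

For $\gamma=1$ and a known model, the optimal loss has order $1/\log N$ for $q\le2$, and order approximately $N^{-0.262}$ for $q=3$. If $G$ is changed to $\sqrt2$, then $q=2$ is critical and the order is $(\log N)^{-3}$.

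## VI. Conclusion

When the MF error is unstable, the squared growth rate $\rho^2$ separates two regimes of social control. Below it, periodic local corrections are order-optimal and messages gain only a constant. Above it, gossip with prediction is order-optimal. Under the stated excitation condition, the same threshold governs the data needed for the discounted problem. Links that depend on the states, the boundary $\gamma\rho^2=1$, and the remaining logarithmic factors at $q=\rho^2$ are not settled here.

## Appendix A. Proofs of Lemma 1 and Theorem 1

We repeatedly use Young's convolution inequality. In particular, if $\sqrt\gamma X$ is Schur and $x_{k+1}=Xx_k+b_k$, then

$$\|x\|_\gamma\le C\big((\mathbb E|x_0|_N^2)^{1/2}+\|b\|_\gamma\big), \tag{11}$$

locally uniformly in $X$.

*Proof of Lemma 1.* The running cost per agent equals

$$c_k=\frac1N\sum_i\big(\|\tilde x_{ik}\|_Q^2+\|\tilde u_{ik}\|_R^2\big)+\|(I-\Gamma)x_k^{(N)}\|_Q^2+\|u_k^{(N)}\|_R^2 .$$

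Put $V_k=N^{-1}\sum_i\|\tilde x_{ik}\|_P^2+\|x_k^{(N)}\|_\Pi^2$. By (2), $\mathbb E[c_k+\gamma V_{k+1}-V_k]$ equals the expectation of the bracket in (4), plus the constant $\gamma\operatorname{tr}((1-1/N)P+\Pi/N)$. Sum over $k$, with discounting or averaging. Admissibility removes the terminal term. The admissible feedback $u_{ik}=-Kx_{ik}-\bar Kx_k^{(N)}$ makes the bracket vanish, which proves (4).

The two vectors in (4) are $\tilde v_{ik}$ and $v_k^{(N)}+\bar Ke_k$. Now (5) follows from (11) and

$$e_{k+1}=\bar Fe_k+B(v_k^{(N)}+\bar Ke_k)+w_k^{(N)},\qquad \tilde x_{k+1}=(A-BK)\tilde x_k+B\tilde v_k+\tilde w_k. \qquad\blacksquare$$

*Proof of Theorem 1.* We first make all estimates on a finite horizon, where the norms are finite. The bounds do not depend on the horizon, so they pass to the limit.

*Step 1: powers of $\hat F$.* For $t<k$,

$$f_{k-1-t}f_t\le(k-t)^{p-1}f_k. \tag{12}$$

Since $\hat F^k-F^k=\sum_{t<k}F^{k-1-t}(\hat F-F)\hat F^t$, induction gives

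$$\|\hat F^k-F^k\|\le C\epsilon k^pf_k\qquad\text{whenever }\epsilon k^p\le c. \tag{13}$$

The hypothesis and Assumption 3 make $\epsilon\tau^p$ small. Hence $\|\hat F^k\|\le Cf_k$ for $k\le\tau$. In the rest of this proof, $A,B,G$ denote the true matrices.

*Step 2: reduction.* Put $d_k=x_k^{(N)}-z_k^{(N)}$. Under (6),

$$\begin{aligned}
\tilde x_{k+1}&=(A-B\hat K)\tilde x_k-B\hat{\bar K}\tilde z_k+\tilde w_k,\\
x_{k+1}^{(N)}&=(A+G-B\hat K-B\hat{\bar K})x_k^{(N)}+B\hat{\bar K}d_k+w_k^{(N)}.
\end{aligned}$$

Therefore

$$\|\tilde x\|_\gamma\le C(1+\|\tilde z\|_\gamma),\qquad \|x^{(N)}\|_\gamma\le C(1+\|d\|_\gamma). \tag{14}$$

The right side of (4) is then at most

$$C\big(\epsilon^2+\|d\|_\gamma^2+\|\tilde z\|_\gamma^2\big). \tag{15}$$

*Step 3: the average error.* Put $\xi_0=d_0$ and $\xi_k=0$ for $k<0$. For $k\ge1$, put

$$\xi_k=x_k^{(N)}-(\hat A+\hat G)x_{k-1}^{(N)}-\hat Bu_{k-1}^{(N)}.$$

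By (1) and (14), $\|\xi\|_\gamma\le C(N^{-1/2}+\epsilon+\epsilon\|d\|_\gamma)$. We claim that both laws satisfy

$$\|d\|_\gamma\le C\gamma^{\tau/2}f_\tau\|\xi\|_\gamma. \tag{16}$$

For Law II, put $d_k^j=x_k^{(N)}-z_k^{j,(N)}$. Averaging (8) gives $d_k^0=0$ and $d_k^j=\hat Fd_{k-1}^{j-1}+\xi_k$. Thus $d_k=\sum_{j<\tau}\hat F^j\xi_{k-j}$. This implies (16), because $\gamma\rho^2>1$.

For Law I, the distance maximized in the choice of $\beta$ is bounded below. The contour formulas for spectral projectors and matrix functions give

$$\|\Psi\|+\|H\|\le C,\qquad \|(I-\Psi)\hat F^j\|\le C\beta^j.$$

We have $d_k=\hat Fd_{k-1}+\xi_k-\iota_k^{(N)}$, and $\iota_k^{(N)}$ lies in the range of $\Psi$. Hence $\|(I-\Psi)d\|_\gamma\le C\|\xi\|_\gamma$.

Take $\tau_0\ge n+2$, and let $k$ be a correction time. Both $\iota_k^{(N)}$ and $\Psi(\hat Fd_{k-1}+\xi_k)$ equal $\Psi\hat F^{n+1}d_{k-n-1}$, up to bounded linear combinations of $\xi_{k-n},\dots,\xi_k$. So $|\Psi d_k|\le C\sum_{j=0}^n|\xi_{k-j}|$. Propagating from the most recent correction, or from time zero, gives for every $k$

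$$|\Psi d_k|\le C\sum_{j=0}^{\tau+n}f_j|\xi_{k-j}|.$$

This proves (16) for Law I.

Since $\gamma^{\tau/2}f_\tau\epsilon$ is small, (16) yields for both laws

$$\|d\|_\gamma^2\le C\gamma^\tau f_\tau^2(\epsilon^2+1/N). \tag{17}$$

*Step 4: disagreement under Law I.* The array $\tilde x_{k+1}-(\hat A-\hat B\hat K)\tilde x_k$ has norm at most $C(|\tilde w_k|_N+\epsilon|\tilde x_k|_N+|\tilde z_k|_N)$. At a correction time, the Cayley–Hamilton theorem therefore gives

$$|\tilde\iota_k|_N\le C\sum_{j=1}^{n+1}\big(|\tilde w_{k-j}|_N+\epsilon|\tilde x_{k-j}|_N+|\tilde z_{k-j}|_N\big).$$

Here $\tilde z_{k-j}=\hat{\bar F}^{\tau-j}\tilde z_{k-\tau}$. Thus, for a fixed $\kappa<1$,

$$\|\tilde z\|_\gamma\le C\|\tilde\iota\|_\gamma\le C\big(\sqrt{\pi_\tau}+\epsilon\|\tilde x\|_\gamma+\kappa^\tau\|\tilde z\|_\gamma\big).$$

By (14), $\|\tilde z\|_\gamma^2\le C(\pi_\tau+\epsilon^2)$ when $\tau_0$ is large. Together with (15) and (17), this gives a).

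*Step 5: disagreement under Law II.* Put $o_k^j=z_k^{j-1}-z_k^j$. For $j\ge2$, (8) gives $o_0^j=0$ and $o_k^j=W_k\hat Fo_{k-1}^{j-1}$. With $o_k^1=0$ for $k<0$, it follows that

$$z_k=W_k\hat{\bar F}z_{k-1}+W_k\cdots W_{k-\tau+1}\hat F^\tau o_{k-\tau}^1 .$$

The array $o_{k-\tau}^1$ is independent of the averaging matrices applied to it. Iterate this recursion and use (7) to obtain

$$\|\tilde z\|_\gamma\le C\gamma^{\tau/2}f_\tau q^{-\tau/2}\|\tilde o^1\|_\gamma .$$

By (8) and (14), $\|\tilde o^1\|_\gamma\le C(1+\|\tilde z\|_\gamma)$. The extra hypothesis in b) now gives $\|\tilde z\|_\gamma^2\le C\gamma^\tau f_\tau^2q^{-\tau}$. Together with (15) and (17), this gives b).

These bounds also prove admissibility for $\gamma<1$. For $\gamma=1$, the same estimates hold in the norm $\sup_k(\mathbb E|\cdot|_N^2)^{1/2}$, with $\pi_\tau$ replaced by $1$. The second moments are thus bounded, and both laws are admissible. $\blacksquare$

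## Appendix B. Proof of Lemma 2 and the Lower Bounds

The method of conditioning on a bad event and estimating relative entropy comes from Marton [17]. Its use for functions with limited overlap follows Gavinsky et al. [18].

*Proof of Lemma 2.* Put $b=\Lambda q^t/N$. The event in the lemma is covered by the events

$$\mathcal E=\Big\{\max_l|v^l|_N\le g,\ \ U\le2^{s+1}b,\ \ \mathbf e^T(v^{1,(N)}-v^{2,(N)})>6g\sqrt{2^sb}\Big\},$$

where $s\ge0$ is an integer and $\mathbf e$ is one of the $2m$ signed coordinate vectors. It suffices to prove $\mathbb P(\mathcal E)\le e^{-2^s\Lambda}$. Suppose that this fails, and let $\nu$ be the joint law of the arrays conditional on $\mathcal E$.

List the entries of array 1 in time order, followed by those of array 2. Under $\mathbb P$, the law of $y_{jr}^l$ given its predecessors is $\mathcal N(h_{jr}^l,I)$. Let $\nu_{jr}^l$ be the corresponding conditional law under $\nu$. Write $\mathrm{KL}$ for relative entropy. The chain rule gives

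$$\sum_{l,j,r}\mathbb E_\nu\mathrm{KL}\big(\nu_{jr}^l\,\|\,\mathcal N(h_{jr}^l,I)\big)=-\log\mathbb P(\mathcal E)<2^s\Lambda. \tag{18}$$

For any probability law $\nu'$,

$$\mathrm{KL}(\nu'\|\mathcal N(\mu,I))\le2\,\mathrm{KL}(\nu'\|\mathcal N(h,I))+|h-\mu|^2. \tag{19}$$

Indeed, the two relative entropies differ by $\mathbb E_{\nu'}\langle y-h,h-\mu\rangle+|h-\mu|^2/2$. The variational formula for relative entropy bounds this expectation by $\mathrm{KL}(\nu'\|\mathcal N(h,I))+|h-\mu|^2/2$.

Let $\nu_i^l$ be the law under $\nu$ of the entries of array $l$ in $\mathcal C_i$. Let $\mathsf Q_i$ be the product of the laws $\mathcal N(\mu_r,I)$ over $\mathcal C_i$. The chain rule and convexity give

$$\mathrm{KL}(\nu_i^l\|\mathsf Q_i)\le\sum_{(j,r)\in\mathcal C_i}\mathbb E_\nu\mathrm{KL}\big(\nu_{jr}^l\,\|\,\mathcal N(\mu_r,I)\big).$$

Sum over $i$ and $l$. The overlap condition, (18) and (19) yield

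$$\frac1N\sum_{i,l}\mathrm{KL}(\nu_i^l\|\mathsf Q_i)\le\frac{2q^t}{N}2^s\Lambda+\mathbb E_\nu U\le2^{s+2}b .$$

Let $\mathsf H_i^2=\int(\sqrt{d\nu_i^1}-\sqrt{d\nu_i^2})^2$. Squared Hellinger distance is at most relative entropy. The triangle inequality through $\mathsf Q_i$ therefore gives $N^{-1}\sum_i\mathsf H_i^2\le2^{s+3}b$. Since $v_i^1$ and $v_i^2$ are given by the same function, the Cauchy–Schwarz inequality gives

$$|\mathbb E_\nu(v_i^1-v_i^2)|\le\mathsf H_i\big(2\mathbb E_\nu|v_i^1|^2+2\mathbb E_\nu|v_i^2|^2\big)^{1/2}.$$

Average over $i$ and apply Cauchy–Schwarz again:

$$|\mathbb E_\nu(v^{1,(N)}-v^{2,(N)})|\le2g\sqrt{2^{s+3}b}<6g\sqrt{2^sb}.$$

This contradicts the definition of $\mathcal E$. $\blacksquare$

We next treat finite population and model uncertainty together. Define

$$\underline\phi(L)=\begin{cases}\phi(L)(\log L)^{-2p-1},&q=\rho^2,\\ 1/\log L,&q<\rho^2,\ \gamma=1,\\ \phi(L),&\text{otherwise}.\end{cases}$$

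**Lemma 3.** Let Assumptions 1–3 hold, and consider either of these settings:

(i) $L=N$ and $\epsilon=0$;

(ii) $\gamma<1$, Assumption 4 holds, $L=M\le N$ and $\epsilon=M^{-1/2}$.

There is a fixed $Z\in\mathbb R^{n\times m}$ of norm one such that, with $\theta'=(A+\epsilon ZK_0,\,B+\epsilon Z,\,G)$, every strategy with fan-out $q$ satisfies

$$\max(\Delta_\theta,\Delta_{\theta'})\ge c\,\underline\phi(L)\qquad\text{for all large }L.$$

*Proof. Step 1: the perturbation.* In setting (i), $Z$ is arbitrary. In setting (ii), put $\eta_r=(K_0-K-\bar K)\bar x_r$, so that $|\eta_r|\le C\gamma^{-r/2}$. Choose a complex row vector $\varphi$ with $\varphi(F-\lambda I)^p=0$ and $\varphi_1=\varphi(F-\lambda I)^{p-1}\ne0$. The Jordan expansion and dominated convergence give, as $k\to\infty$,

$$\frac{\varphi\sum_{r<k}F^{k-1-r}Z\eta_r}{\binom{k}{p-1}\lambda^{k-p+1}}\longrightarrow\varphi_1Z(K_0-K-\bar K)(\lambda I-\bar F)^{-1}\bar x_0 .$$

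By Assumption 4, the limit is nonzero for some $Z$ having one entry equal to one and all others zero. For this $Z$ and large $k$,

$$\Big|\sum_{r<k}F^{k-1-r}Z\eta_r\Big|\ge cf_k. \tag{20}$$

Define $e,v,y$ from $\theta$ even when the true model is $\theta'$. In that case (3) holds with $w_{ik}$ replaced by $w_{ik}+\zeta_{ik}$, where

$$\zeta_{ik}=\epsilon Z(u_{ik}+K_0x_{ik}),\qquad \zeta_k^{(N)}=\epsilon Z\big(\eta_k+v_k^{(N)}+(K_0-K)e_k\big). \tag{21}$$

Let $\Delta$ be the larger of the two losses. We may assume $\Delta\le1$. The gains of the two models differ by $O(\epsilon)$, as do their nominal mean trajectories in $\|\cdot\|_\gamma$. By (5), under either model,

$$\|v\|_\gamma^2+\|e\|_\gamma^2\le\mathcal V/2,\qquad \|\zeta\|_\gamma^2\le C/L,\qquad \mathcal V:=C(\Delta+1/L).$$

Since $1/L=o(\underline\phi(L))$, it suffices to rule out $\mathcal V\le c_0\underline\phi(L)$ for a small constant $c_0$. Assume that this inequality holds.

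*Step 2: three copies.* We use a window of length $\ell$, specified below. If $\gamma<1$, it starts at $s=0$. If $\gamma=1$, choose $s$ independently and uniformly from $\{0,\dots,T-1\}$, with $T$ sufficiently large.

Run copy 1 under $\theta'$ and copies 2 and 3 under $\theta$. The copies share the seed, the initial states and the noises before time $s$. Their later noises are independent. Measuring time from $s$, we have

$$\mathbb E\big(|v_t^l|_N^2+|e_t^l|^2\big)\le\gamma^{-t}\mathcal V,\qquad 0\le t\le\ell,\quad l=1,2,3. \tag{22}$$

Let $D_t$ have the columns $e_t^1-e_t^2$, $e_t^2-e_t^3$ and $e_t^3-e_t^1$. Form $a_t$ in the same way from $v_t^{(N)}$, and $b_t$ from $w_t^{(N)}+\zeta_t^{(N)}$, where $\zeta$ is present only in copy 1. Then

$$D_{t+1}=FD_t+Ba_t+b_t,\qquad D_0=0,\quad a_0=0 .$$

Condition on $s$ and the shared past. The state $x_{j(r+1)}$ is a function of $\mathcal I_{jr}$ and $y_{jr}$. By induction, $v_{it}$ depends only on those $y_{jr}$ for which links at times $r+1,\dots,t$ lead from $j$ to $i$. Each $(j,r)$ reaches at most $q^{t-r}$ agents. The resulting functions are the same in all three copies.

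For each pair of copies, condition also on the remaining copy $l$, and apply Lemma 2 with $\mu_r=Ge_r^l$. For any fixed $t,g,\Lambda$, outside an event of probability $12me^{-\Lambda}$, the bound $\max_l|v_t^l|_N\le g$ implies

$$|a_t|\le Cg\Big(\sum_{r<t}q^{t-r}\big(|D_r|^2+|\zeta_r|_N^2\big)+\Lambda q^t/N\Big)^{1/2}. \tag{23}$$

*Step 3: the free response.* In Steps 3–5 we exclude the case $\gamma=1$, $q<\rho^2$, and take $\ell=\ell(L)$. Put $D_t^0=\sum_{r<t}F^{t-1-r}b_r$. There are constants $c_1,C_1$ such that, for small $c_0$, with probability at least $0.8$,

$$\sum_r\gamma^r|\zeta_r|_N^2\le\frac CL,\qquad \max_{t\le\ell}\frac{|D_t^0|}{f_t}\le\frac{C_1}{\sqrt L},\qquad |D_\ell^0|\ge\frac{c_1f_\ell}{\sqrt L}. \tag{24}$$

The first two bounds follow from Markov's inequality, because

$$|D_t^0|\le Cf_t\sum_r\rho^{-r}|b_r|,\qquad \mathbb E|b_r|\le C\gamma^{-r/2}/\sqrt L.$$

For the third, (21) writes the first column of $D_\ell^0$ as

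$$\sum_{r<\ell}F^{\ell-1-r}\big(w_r^{1,(N)}-w_r^{2,(N)}+\epsilon Z\eta_r\big)$$

plus a remainder. By (22), the expected norm of the remainder is at most $Cf_\ell\sqrt{\mathcal V/L}\le Cf_\ell\sqrt{c_0/L}$. The displayed vector is Gaussian, with second moment at least $cf_\ell^2/L$. This bound comes from the noise in setting (i), and from (20) in setting (ii). Every Gaussian vector $X\in\mathbb R^n$ satisfies $|X|^2\ge c\,\mathbb E|X|^2$ with probability at least $0.95$, as one sees from its coordinate of largest second moment. This proves (24).

*Step 4: small controls cannot cancel the free response.* Suppose that (24) holds, and that (23) holds for all $t<\ell$ with values $g_t,\Lambda_t$. Put $\bar q=\max(q,1/\gamma)$ and

$$\sigma_t^2=f_t^{-2}\Big(\sum_{r<t}q^{t-r}f_r^2+\Lambda_t\bar q^{\,t}\Big),\qquad \Xi=\sum_{t<\ell}(\ell-t)^{p-1}g_t\sigma_t .$$

Let $k\le\ell$, and assume $|D_r|\le2C_1f_r/\sqrt L$ for $r<k$. Since $q^{t-r}\gamma^{-r}\le\bar q^{\,t}$, (23) gives $|a_t|\le Cg_t\sigma_tf_t/\sqrt L$ for $t<k$. By (12),

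$$|D_k-D_k^0|\le C\,\Xi f_k/\sqrt L .$$

If $\Xi$ is below a fixed constant, the induction closes and $|D_\ell|\ge c_1f_\ell/(2\sqrt L)$. If this occurs with probability at least $1/2$, then (22) gives $\mathcal V\ge c\,\phi(L)$, with $c$ independent of $c_0$. That is the desired contradiction. It remains to make $\Xi$ small on a suitable event.

*Step 5: bounds on $\Xi$.* First let $q\ne\rho^2$. Choose

$$g_t=C_2(\ell-t)\gamma^{-t/2}\sqrt{\mathcal V},\qquad \Lambda_t=\Lambda_0+\min(t,\ell-t).$$

For large constants $C_2,\Lambda_0$, (22) and a union bound show that (23) holds for all $t<\ell$ with probability at least $0.9$.

If $q<\rho^2$ and $\gamma<1$, then $\bar q<\rho^2$, so $\sigma_t\le C$. Also $\phi(L)\le C\gamma^\ell$. Hence

$$g_t\sigma_t\le C\sqrt{c_0}\,(\ell-t)\gamma^{(\ell-t)/2}.$$

If $q>\rho^2$, then $\sigma_t^2\le C(\ell-t)q^t/f_t^2$. Using $L>q^{\ell-1}$ and $f_\ell\le f_tf_{\ell-t}$, we get

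$$g_t\sigma_t\le C\sqrt{c_0}\,(\ell-t)^{3/2}f_{\ell-t}\,q^{-(\ell-t)/2}.$$

Both bounds decay geometrically in $\ell-t$, so $\Xi\le C\sqrt{c_0}$.

Now let $q=\rho^2$, so that $\mathcal V\le Cc_0\gamma^\ell\ell^{-2p-1}$. Apply Step 2 with $\Lambda_t=\ell$ to every $t<\ell$ and every $g\in\{1,2^{-1},\dots,2^{-\ell}\}$. The total exceptional probability tends to zero. By (22), with probability at least $0.95$,

$$\sum_{t<\ell}\max_l|v_t^l|_N\le C\sqrt{c_0}\,\ell^{1/2-p}\le1 .$$

Let $g_t$ be the smallest grid value not below $\max_l|v_t^l|_N$. Since $\sigma_t^2\le2\ell$, we obtain

$$\Xi\le C\sqrt{c_0}+C\ell^{p+1/2}2^{-\ell}.$$

Step 4 therefore applies in all these cases.

*Step 6: the case $\gamma=1$, $q<\rho^2$.* Here $L=N$ and $\zeta=0$. Choose $\sqrt q<\rho_1<\rho_2<\rho_3<\rho$, with $\rho_1$ above every eigenvalue modulus of $F$ other than $\rho$. Consider the space of $n\times3$ matrices whose columns sum to zero. Split it according to the dominant and the remaining eigenvalues of $F$. Adapted norms of the two components satisfy

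$$|FX|_+\ge\rho_3|X|_+,\qquad |FX|_-\le\rho_1|X|_-,\qquad |X|\asymp|X|_++|X|_- .$$

Put $\kappa=\frac12\min(\rho_3-\rho_2,\rho_2-\rho_1)$. The matrices $\sqrt N\,b_t$ are independent nondegenerate Gaussians on this space, with a common law that does not depend on $N$. Since $\rho_2>1$, the event

$$|b_0|_+\ge\max(|b_0|_-,N^{-1/2}),\qquad |b_t|_\pm\le\kappa\rho_2^{t-1}N^{-1/2}\quad(t\ge1)$$

has a probability $p_0>0$ that does not depend on $N$.

Let $\ell$ be the least integer with $\rho_2^{\ell-1}\ge\sqrt N$. Take $\Lambda_t=\Lambda_0+t$, with $\Lambda_0$ so large that the exceptional events in Step 2 have total probability at most $p_0/4$. Take a small constant $g$, fixed below. By (22), the probability that some $|v_t^l|_N$ exceeds $g$ for $t<\ell$ is at most $3\ell\mathcal V/g^2$. This is at most $p_0/4$ when $c_0$ is small.

On the remaining event, of probability at least $p_0/2$, we show by induction that

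$$|D_t|_-\le|D_t|_+,\qquad |D_t|_+\ge\rho_2|D_{t-1}|_+,\qquad 1\le t\le\ell .$$

This holds for $t=1$, since $D_1=b_0$. If it holds up to $t$, then

$$|D_t|_+\ge\rho_2^{t-1}N^{-1/2},\qquad |D_r|\le C\rho_2^{r-t}|D_t|_+\quad(r\le t).$$

Because $q<\rho_2^2$, (23) gives $|Ba_t|_\pm\le Cg|D_t|_+$. Fix $g$ so that $Cg\le\kappa$. Then

$$|D_{t+1}|_+\ge(\rho_3-2\kappa)|D_t|_+\ge\rho_2|D_t|_+,$$

$$|D_{t+1}|_-\le(\rho_1+2\kappa)|D_t|_+\le\rho_2|D_t|_+ .$$

This completes the induction. Hence $|D_\ell|_+\ge1$ with probability at least $p_0/2$. By (22), $\mathcal V\ge c$, which contradicts $\mathcal V\le c_0/\log N$ for large $N$. $\blacksquare$

## Appendix C. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* All lower bounds follow from Lemma 3(i). For the upper bounds, apply Theorem 1 with $\epsilon=0$ as follows:

- If $q>\rho^2$, use Law II with $\tau=\ell(N)$. Then $q^\tau\ge N$ for large $N$.
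- If $q\le\rho^2$ and $\gamma<1$, use Law I with $\tau=\ell(N)$. Then $f_\tau^2\ge N$.
- If $q<\rho^2$ and $\gamma=1$, use Law I with $\tau=\lfloor\ell(N)/2\rfloor$. Then $f_\tau^2/N$ is polynomially small.

It remains to treat $\gamma=1$, $q=\rho^2$, $p=1$. Here we spread both estimation and correction over many steps. Put $\Phi=F/\rho$. Let $\Psi$ and $\Psi_1$ be the spectral projectors of $F$ for $|\lambda|\ge1$ and $|\lambda|=\rho$, respectively.

On the unobservable subspace of $(F,G)$, the matrix $F$ equals the Schur matrix $A-BK$. Therefore $\sum_{r<n}|G\Phi^rx|^2\ge c|\Psi x|^2$. Since $p=1$, we also have $|\Psi_1\Phi^jx|\ge c|\Psi_1x|$ for all $j$. Summing over blocks of length $n$ gives, for $\tau\ge n$,

$$\sum_{r<\tau}|G\Phi^rx|^2\ge c\big(|\Psi x|^2+\tau|\Psi_1x|^2\big).$$

Consider the map $(G\Phi^rx)_{r<\tau}\mapsto\Psi x$, extended by zero on the orthogonal complement of its domain. Its blocks $O_r$ satisfy

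$$\sum_{r<\tau}O_rG\Phi^r=\Psi,\qquad \sum_r|O_r|^2\le C,\qquad \sum_r|\Psi_1O_r|^2\le C/\tau .$$

Since $F-B\bar K$ is Schur, the same argument applies to $(F^T,B^T)$. It gives matrices $V_j$ with

$$\sum_{j<\tau}\Phi^jBV_j=\Psi,\qquad \sum_j|V_j|^2\le C,\qquad \sum_j|V_j\Psi_1|^2\le C/\tau .$$

For $0\le r<\tau\le t<2\tau$, put $T_{tr}=-\rho V_{2\tau-1-t}\Phi^{2\tau}O_r$. The matrix $\Phi^{2\tau}$ is bounded, and it differs from $\Psi_1\Phi^{2\tau}\Psi_1$ by an exponentially small matrix. Hence

$$\sum_{t,r}|T_{tr}|^2\le C\tau^{-2}. \tag{25}$$

Divide time into periods of length $2\tau$, and measure time from the start of each period. Set $v_t=0$ for $t<\tau$, and

$$v_t=\sum_{r<\tau}\rho^{t-r}T_{tr}W_t\cdots W_{r+1}y_r,\qquad \tau\le t<2\tau .$$

This strategy has fan-out $q$. By (3) and the identities for $O_r$ and $V_j$,

$$e_{2\tau}=(I-\Psi)F^{2\tau}e_0+\sum_{r<2\tau}X_rw_r^{(N)}$$

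for deterministic matrices with $\|X_r\|\le C^\tau$. For large $\tau$, the coefficient of $e_0$ has norm at most $1/2$. Thus $\mathbb E(|e_k|^2+|v_k^{(N)}|^2)\le C^\tau/N$ at all times.

The arrays $\tilde y_r=\tilde w_r$ have mean zero and are independent of each other and of the averaging matrices. By (7), $q=\rho^2$ and (25), each period satisfies

$$\sum_{t<2\tau}\mathbb E|\tilde v_t|_N^2\le\sum_{t,r}\rho^{2(t-r)}q^{r-t}|T_{tr}|^2\le C\tau^{-2}.$$

All second moments are bounded, so the strategy is admissible. By (4), its loss is at most $C\tau^{-3}+C^\tau/N$. Taking $\tau=\lfloor c\log N\rfloor$ with small $c$ gives the bound $C(\log N)^{-3}$. $\blacksquare$

*Proof of Theorem 3.* a) On the event in (10), both $\vartheta$ and $\hat\theta$ lie within $\epsilon=C_\delta L^{-1/2}$ of $\theta$. By (13), $\|\hat F^k\|\asymp f_k$ for $k\le2\ell(L)$ when $L$ is large. The sequence $\max(f_k^2,q^k)$ grows geometrically, so $|\tau-\ell(L)|\le C$. Hence

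$$\gamma^\tau f_\tau^2/L\asymp\phi(L)\longrightarrow0 .$$

If Law I is selected, then $f_\tau^2\ge cL$, so $\pi_\tau\le C\phi(L)$. If Law II is selected, then $q^{-\tau}\le1/L$. In either case Theorem 1 applies and gives loss at most $C_\delta\phi(L)$.

b) If $N\le M$, apply Lemma 3(i) with $\vartheta=\theta$. Otherwise we use Le Cam's two-point argument [19], with the model $\theta'\in\mathcal B_M$ from Lemma 3(ii).

During the experiment, the conditional means of an agent's next state under $\theta$ and $\theta'$ differ by $M^{-1/2}Z\psi_{ik}$. The laws of the data therefore satisfy

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac1{2M}\mathbb E_\theta\sum|Z\psi_{ik}|^2\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\mathcal E$ be the event that the returned strategy has $\Delta_\theta\ge c\,\underline\phi(L)$. On its complement, Lemma 3 gives $\Delta_{\theta'}\ge c\,\underline\phi(L)$. Since $\mathbb P_\theta(\mathcal E)+\mathbb P_{\theta'}(\mathcal E^c)\ge1/2$, one of these two probabilities is at least $1/4$. $\blacksquare$
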